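# An inverse theorem for the tree-uniqueness threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which graphs make the tree-uniqueness threshold tight for approximate tensorization of entropy (ATE). Fix $\Delta\ge3$ and a critical antiferromagnetic two-spin system with edge weights at most one, such as the hard-core model at fugacity $\lambda_c(\Delta)$. A class of graphs of maximum degree at most $\Delta$ has a bounded ATE constant at this critical point if and only if it does not contain bipartite subgraphs whose girth tends to infinity and whose average degree tends to $\Delta$. For every such class, ATE and $O(n\log n)$ mixing of Glauber dynamics persist in a neighborhood of the critical point, and hence beyond uniqueness.

For the hard-core model we also prove a degree-free quantitative form. If the least adjacency eigenvalue is at least $-(1-\varepsilon)\Delta$, then the ATE constant is polynomial in $1/\varepsilon$ for all $\lambda\le(1+c\varepsilon)\lambda_c(\Delta)$, where $c>0$ is absolute. This gives optimal mixing strictly beyond uniqueness on random regular graphs of every degree $\Delta\ge3$. The proof finds cancellation in Weitz's tree of self-avoiding walks by comparing its weights with a non-backtracking random walk.

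## 1 Introduction

A two-spin system $(\beta,\gamma,\lambda)$ on a graph $G=(V,E)$ with $n$ vertices is the measure

$$
\mu(\sigma)\propto \beta^{e_1(\sigma)}\gamma^{e_0(\sigma)}\lambda^{|\sigma|},\qquad \sigma\in\{0,1\}^V,
$$

where $e_i(\sigma)$ counts the edges with both spins equal to $i$. Throughout, a *system* satisfies

$$
0\le\beta\le1,\qquad 0<\gamma\le1,\qquad \beta\gamma<1,\qquad \lambda>0 .
$$

This includes the hard-core model ($\beta=0$, $\gamma=1$) and the antiferromagnetic Ising model with any external field ($\beta=\gamma$). On $\Delta$-regular graphs the restriction $\beta,\gamma\le1$ loses nothing, because $(\beta,\gamma,\lambda)$ and $(\beta\gamma,1,\lambda\gamma^{-\Delta})$ define the same measure.

Fix $\Delta\ge3$, put $d=\Delta-1$, and let

$$
y(R)=\log\frac{R+\gamma}{\beta R+1},\qquad
h(R)=Ry'(R)=\frac{(1-\beta\gamma)R}{(\beta R+1)(R+\gamma)} .
$$

Let $\hat R$ be the unique positive solution of $R=\lambda e^{-d\,y(R)}$. The system is *subcritical*, *critical* or *supercritical* according as $d\,h(\hat R)$ is less than, equal to, or greater than one. The supercritical systems form the non-uniqueness region of the $\Delta$-regular tree. The hard-core model is critical at $\lambda_c(\Delta)=d^d/(d-1)^{d+1}$.

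The worst case over graphs of maximum degree $\Delta$ is well understood. Subcritical systems admit efficient algorithms, and their Glauber dynamics mixes in $O(n\log n)$ steps [2, 3, 4, 5, 6]. At criticality the mixing time is polynomial [7, 8], and for the hard-core model it can be $\Omega(n^{4/3})$ [7]. In the supercritical region approximate counting is NP-hard [9, 10]. These lower bounds are built from random regular bipartite graphs. This raises an inverse question: are graphs of this kind the only reason for the threshold?

Several results go past the threshold on particular graphs. For the hard-core model one can replace the degree by the connective constant or the spectral radius [11, 12], but this gains nothing on regular graphs of large girth. Chen, Chen, Chen, Yin and Zhang [13] proved rapid mixing when $\lambda(a-1)<1$, where $-a$ is the least adjacency eigenvalue; see also [14, 15]. The paper [1], which is our starting point, upgrades this to ATE. That condition reaches past $\lambda_c(\Delta)$ only if $a<1+\Delta/e$. On random $\Delta$-regular graphs it stays inside the uniqueness region for all $3\le\Delta\le28$. Galanis, Štefankovič and Zhang [16] sample on random regular graphs of every degree up to the reconstruction threshold. They use annealing and do not prove rapid mixing.

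We answer the inverse question for ATE. Write $C_{\rm AT}(\mu)$ for the ATE constant, defined in Section 2, and $T_{\rm mix}$ for the worst-start mixing time of random-scan Glauber dynamics. An *$(r,\xi)$-obstruction* is a nonempty bipartite graph with no cycle of length at most $r$ and with average degree at least $(1-\xi)\Delta$.

**Theorem 1.1 (Inverse theorem).** *Fix $\Delta\ge3$ and a critical system $(\beta,\gamma,\lambda)$. For any class $\mathcal G$ of graphs of maximum degree at most $\Delta$, the following are equivalent.*

- **(a)** *For the system $(\beta,\gamma,\lambda)$, the constant $C_{\rm AT}$ is bounded on $\mathcal G$.*
- **(b)** *For each system in some neighborhood of $(\beta,\gamma,\lambda)$, the constant $C_{\rm AT}$ is bounded on $\mathcal G$.*
- **(c)** *There are $r\ge3$ and $\xi\in(0,1)$ such that no graph in $\mathcal G$ has an $(r,\xi)$-obstruction as a subgraph.*

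*If they hold, then $T_{\rm mix}=O(n\log n)$ on $\mathcal G$ for each system in that neighborhood. If they fail, then $C_{\rm AT}$ is unbounded on $\mathcal G$ for every critical or supercritical system.*

Condition (c) does not mention the system, so all critical systems have the same extremal graphs. Every neighborhood in (b) contains supercritical systems, so no class has bounded ATE constant at criticality and then loses it immediately afterwards. By Euler's formula, (c) holds for planar graphs. It also holds whenever the least eigenvalue is bounded away from $-\Delta$, and in that case we have a quantitative form.

**Theorem 1.2 (Hard-core ATE and mixing past the threshold).** *There are absolute constants $c,C>0$ with the following property. Let $\Delta\ge3$ and $\varepsilon\in(0,1]$. Let $G$ have $n\ge2$ vertices, maximum degree at most $\Delta$, and $\lambda_{\min}(A_G)\ge-(1-\varepsilon)\Delta$. If*

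$$
\lambda\le(1+c\varepsilon)\,\lambda_c(\Delta),
$$

*then the hard-core model on $G$ satisfies*

$$
C_{\rm AT}\le(2/\varepsilon)^C,\qquad
T_{\rm mix}\le(2/\varepsilon)^C\,n\bigl(\log n+\log\log(3+1/\lambda)\bigr).
$$

The width of this window has the right order for $1/\Delta\le\varepsilon\le1/4$. Indeed, regular bipartite graphs of degree $\Delta'=\lfloor(1-\varepsilon)\Delta\rfloor$ satisfy the hypotheses on $G$. By Theorem 1.1, their ATE constants are unbounded at $\lambda_c(\Delta')=(1+O(\varepsilon))\lambda_c(\Delta)$.

**Corollary 1.3 (Random regular graphs, every degree).** *There is an absolute constant $c'>0$ such that the following holds for every fixed $\Delta\ge3$ and fixed $\lambda\le(1+c')\lambda_c(\Delta)$. With probability $1-o_n(1)$, hard-core Glauber dynamics on a uniformly random $\Delta$-regular graph mixes in $O(n\log n)$ steps. The same conclusion holds for each fixed system in some neighborhood of any critical system.*

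The main new estimate concerns spectral independence at distance $\delta$ below criticality. The worst-case bound there has order $1/\delta$. We show that it drops to $O(\delta^{-1/2})$ when there are no obstructions. A trickle-down inequality then shows that a bound $\eta$ survives a change of order $1/\eta$ in the parameters. Since $\sqrt\delta\gg\delta$, this carries us across the threshold.

Section 2 proves these two statements, and Sections 3 and 4 apply them. The necessity of (c) is proved in Appendix A.

## 2 Spectral independence via signed walks

### 2.1 Notation and the ATE input

The letter $C$ denotes absolute constants, whose value may change from line to line. All graphs have maximum degree at most $\Delta$.

For $f\ge0$ put $\operatorname{Ent}_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$. Let $\operatorname{Ent}_vf$ be the same quantity for the conditional law of $\sigma_v$ given all other spins. Then $C_{\rm AT}(\mu)$ is the least $K$ such that

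$$
\operatorname{Ent}_\mu f\le K\sum_v\mu(\operatorname{Ent}_vf)\qquad\text{for all }f\ge0.
$$

It is standard [6] that

$$
T_{\rm mix}=O\bigl(C_{\rm AT}\,n\log(2+\log(1/\mu_{\min}))\bigr),\tag{1}
$$

where $\mu_{\min}$ is the least positive probability of a configuration.

We allow positive vertex-dependent activities $\lambda_v$ in place of $\lambda$. A *pinning* conditions on the values of some spins, and is always assumed to have positive probability. Under a pinning, let $m_v$ be the mean of $\sigma_v$. Let $\Sigma$ be the covariance matrix of the unpinned spins and let $D=\operatorname{diag}(m_v)$ on those spins. The influence matrix is

$$
\Psi(v,w)=\frac{\operatorname{Cov}(\sigma_v,\sigma_w)}{\operatorname{Var}(\sigma_v)},\qquad v,w\in V,
$$

with a zero row when $\sigma_v$ is deterministic. Its eigenvalues are real and nonnegative, and

$$
\lambda_{\max}(\Psi)\le\eta\quad\Longrightarrow\quad\Sigma\preceq\eta\operatorname{diag}\bigl(m_v(1-m_v)\bigr)\preceq\eta D\preceq\eta I.\tag{2}
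$$

Every system is marginally bounded: there is $b=b(\beta,\gamma,\lambda,\Delta)>0$ such that, under any pinning, each possible value of each spin has probability at least $b$. Glauber dynamics is irreducible under every pinning because $\gamma>0$. The theorem of Chen, Liu and Vigoda therefore applies in the following form.

**Proposition 2.1 (Spectral independence to ATE [6]).** *If $\Sigma\preceq\eta I$ under every pinning, then $C_{\rm AT}$ is bounded in terms of $\beta,\gamma,\lambda,\Delta$ and $\eta$ only.*

### 2.2 Weitz's tree as a weighted random walk

Fix activities and a pinning. The nodes of Weitz's tree rooted at $v$ are the non-backtracking walks from $v$, stopped on reaching a pinned vertex or on first revisiting a vertex. Stopped walks are leaves with fixed spins, and these spins do not depend on the activities. Give a fixed leaf the ratio $R=0$ or $R=\infty$ according as its spin is $0$ or $1$. Give any other node, ending at a vertex $w$, the ratio

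$$
R=\lambda_w\exp\Bigl(-\sum_i y(R_i)\Bigr),\tag{3}
$$

where the sum is over its children. Weitz's theorem [2, Theorem 3.1], in its two-spin form [3], says that the root ratio equals $m_v/(1-m_v)$.

We traverse these trees with a random walk. Give each vertex $v$ exactly $\Delta$ *ports*: one for each incident edge, and $\Delta-\deg v$ *loops*. A walk leaving through an edge enters the other endpoint through that edge. A walk leaving through a loop re-enters $v$ through the same port.

The walk $X_0,X_1,\dots$ first leaves through a uniform port. Afterwards it chooses uniformly among the $d$ ports other than the one through which it just entered. Write $\mathbb E^v$ for expectation when $X_0=v$, and $\mathbb E_\ell$ for conditional expectation given the first $\ell$ steps.

If $X_0$ is uniform, then at each step the entry port is uniform among all $n\Delta$ ports. Hence every $X_\ell$ is uniform. We use the uniform start for norms of random variables, and the uniform probability measure for norms of functions on $V$. Thus $\|f(X_\ell)\|_4=\|f\|_4$.

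Call time $\ell$ *active* if, for every $j\le\ell$, the first $j$ steps form a node of the tree rooted at $X_0$ with ratio $0<R<\infty$. In particular, once the walk uses a loop or revisits a vertex, all times from then on are inactive. For $\ell\ge1$, let $u_\ell=d\,h(R)$ at an active time, where $R$ is the ratio of the current node. Let $u_\ell=0$ otherwise. Define

$$
z_\ell=\sqrt{u_\ell},\qquad M_\ell=u_1\cdots u_{\ell-1}z_\ell .
$$

Since $M_\ell=0$ for $\ell\ge n$, all sums along the walk are finite.

**Lemma 2.2 (Path expansion).** *For every $f:V\to\mathbb R$ and $v\in V$,*

$$
|\Psi f(v)|\le|f(v)|+\frac32\,\Bigl|\mathbb E^v\sum_{\ell\ge1}(-1)^\ell M_\ell z_\ell f(X_\ell)\Bigr|.\tag{4}
$$

*Proof.* This is the influence expansion of [4, 5]. We may assume that $\sigma_v$ is not deterministic. Replace $\lambda_w$ by $\lambda_we^{tf(w)}$ and differentiate at $t=0$. The derivative of $\log(m_v/(1-m_v))$ is $\Psi f(v)$.

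Ratios equal to $0$ or $\infty$ do not change with $t$. At any other node, (3) gives

$$
\partial_t\log R=f(w)-\sum_{i:\,0<R_i<\infty}h(R_i)\,\partial_t\log R_i .
$$

The walk reaches a given node of depth $\ell$ with probability $1/(\Delta d^{\ell-1})$. Iterating the recursion therefore gives

$$
\Psi f(v)=f(v)+\frac\Delta d\,\mathbb E^v\sum_{\ell\ge1}(-1)^\ell u_1\cdots u_\ell f(X_\ell).
$$

Finally, $u_1\cdots u_\ell=M_\ell z_\ell$ and $\Delta/d\le3/2$. ∎

**Definition 2.3 (Contraction).** For $\delta\in(0,1]$, a system with given activities is *$\delta$-contracting* if, under every pinning and for all $\ell\ge1$,

$$
u_\ell\,\mathbb E_\ell u_{\ell+1}\le1-\delta u_\ell-(z_\ell-1)^2 .\tag{5}
$$

At inactive times both sides of (5) vanish. The square-root weighting comes from the potential method of [3, 11]. The last term in (5) is what we need in addition: it charges for every deviation from the critical weight $u_\ell=1$.

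For a critical system put $\kappa=\hat Rh'(\hat R)/h(\hat R)$. Note that $\kappa<1$.

**Lemma 2.4 (Contraction below criticality).** *Each of the following conditions implies $\delta$-contraction.*

1. *The system $(\beta,\gamma,\lambda_*)$ is critical with $\kappa>0$, and all activities are at most $\lambda_*e^{-\delta/\kappa}$.*
2. *We have $d\sup_Rh(R)\le1-\delta$, and the activities are arbitrary.*

*Proof.* Direct substitution shows that $h(R)=\bar h(y(R))$, where

$$
\bar h(y)=\frac{1+\beta\gamma-\beta e^y-\gamma e^{-y}}{1-\beta\gamma}.
$$

The function $\bar h$ is concave. It is nonnegative between $\log\gamma$ and $-\log\beta$, and this interval contains $0$.

In case 1, put $\hat y=y(\hat R)$. Then $\bar h(\hat y)=1/d$ and $\bar h'(\hat y)=\kappa$. Consider an active time $\ell\ge1$, at a node with ratio $R$ and activity $\lambda_w$. For each of the $d$ possible exits, let $y_i=y(R_i)$ if it leads to a child, and let $y_i=0$ if it is a loop. All the $y_i$ are finite because $R>0$. After exit $i$ we have $u_{\ell+1}\le d\,\bar h(y_i)$. By concavity and (3),

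$$
\mathbb E_\ell u_{\ell+1}\le1+\kappa\sum_i(y_i-\hat y)
=1+\kappa\log\frac{\lambda_w}{\lambda_*}-\kappa\log\frac R{\hat R}.
$$

The function $\log h$ is concave in $\log R$, so $\log u_\ell\le\kappa\log(R/\hat R)$. Hence

$$
\mathbb E_\ell u_{\ell+1}\le1-\delta-\log u_\ell .
$$

Multiply by $u_\ell$. Since $\log z\ge1-1/z$, we have $z^2(1-2\log z)\le1-(z-1)^2$, and (5) follows.

In case 2 every $u_j$ is at most $1-\delta$. The left side of (5) is then at most $u_\ell-\delta u_\ell$, and $z^2\le1-(z-1)^2$ for $z\in[0,1]$. ∎

Assume now that the system is $\delta$-contracting. Then (5) forces $z_\ell\le2$. We have $M_{\ell+1}=M_\ell z_\ell z_{\ell+1}$ and $\delta z^2+\frac12(z-1)^2\ge\delta/3$. Therefore

$$
\mathbb E_\ell M_{\ell+1}^2\le\Bigl(1-\frac\delta3-\frac{(z_\ell-1)^2}2\Bigr)M_\ell^2,
\qquad
\mathbb E_\ell M_{\ell+1}\le\Bigl(1-\frac{(z_\ell-1)^2}4\Bigr)M_\ell ,
$$

where the second inequality follows from the first by Jensen's inequality. Thus both $M_\ell$ and $M_\ell^2$ are supermartingales. Since $M_1\le2$, for every $v$ we get

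$$
\mathbb E^vM_\ell^2\le4e^{-\delta(\ell-1)/3},\qquad
\mathbb E^v\sum_{\ell\ge1}M_\ell(z_\ell-1)^2\le8 .\tag{6}
$$

### 2.3 The cancellation theorem

Define the symmetric matrix

$$
Q=I+\frac1\Delta\bigl(A_G+\operatorname{diag}(\Delta-\deg v)\bigr).
$$

It has nonnegative entries and row sums equal to two, so $\|Qg\|_4\le2\|g\|_4$. For $r\ge3$, let $V_r$ be the set of vertices on cycles of length at most $r$. Let $\Pi_r$ be the diagonal matrix of its indicator.

**Theorem 2.5 (Cancellation).** *Suppose the system is $\delta$-contracting on $G$, and let $\varepsilon\in(0,1]$. Under every pinning:*

1. *$\lambda_{\max}(\Psi)\le C/\delta$.*
2. *If $Q\succeq\varepsilon I$, then $\lambda_{\max}(\Psi)\le C\bigl(\varepsilon^{-1}+(\varepsilon\delta)^{-1/2}\bigr)$.*
3. *If $Q+\Pi_r\succeq\varepsilon I$, then $\lambda_{\max}(\Psi)\le C\varepsilon^{-1}\sqrt{rd^r/\delta}$.*

The weights $M_\ell$ depend on the whole past of the walk and need not be reversible. We avoid this difficulty by bounding $\Psi$ on $L^4$. Any operator norm bounds $\lambda_{\max}(\Psi)$, and in $L^4$ the second-moment bound (6) is enough.

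**Lemma 2.6 (Averaging over the starting point).** *Let $L\ge1$ be an integer and let $\mathcal T=\{1,1+L,1+2L,\dots\}$. Let $a_\ell,B_\ell\ge0$ be random variables with*

$$
\mathbb E^v\sum_{\ell\in\mathcal T}M_\ell a_\ell^2\le\alpha\quad\text{for all }v,\qquad \|B_\ell\|_4\le B\quad\text{for all }\ell\in\mathcal T.
$$

*Then $\Phi(v)=\mathbb E^v\sum_{\ell\in\mathcal T}M_\ell a_\ell B_\ell$ satisfies*

$$
\|\Phi\|_4\le C\sqrt\alpha\,\bigl(1+(L\delta)^{-1/2}\bigr)B .
$$

*Proof.* Two applications of Cauchy–Schwarz and (6) give

$$
\Phi(v)^2\le\alpha\sum_{\ell\in\mathcal T}\mathbb E^v[M_\ell B_\ell^2]
\le2\alpha\sum_{\ell\in\mathcal T}e^{-\delta(\ell-1)/6}\,(\mathbb E^vB_\ell^4)^{1/2}.
$$

Take the $L^2$ norm in $v$. The last factor has norm $\|B_\ell\|_4^2\le B^2$, and the geometric series is at most $1+6/(L\delta)$. ∎

The next lemma is the main step. It uses the Poisson-equation method for additive functionals of Markov chains [17], applied in blocks.

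**Lemma 2.7 (Alternating sums).** *For every $g:V\to\mathbb R$ and every integer $L\ge1$,*

$$
\|\Psi Qg\|_4\le C\bigl(1+(L\delta)^{-1/2}\bigr)\bigl(L\|Qg\|_4+\|g\|_4\bigr).
$$

*Proof.* Put $f=Qg$. For $\ell\ge1$ define

$$
Y_\ell=(-1)^\ell f(X_\ell),\qquad
\Gamma_\ell=(-1)^\ell\,\frac{d\,g(X_\ell)+g(X_{\ell-1})}{\Delta}.
$$

Summing $g$ over the far ends of all $\Delta$ ports of $X_\ell$ gives

$$
g(X_{\ell-1})+d\,\mathbb E_\ell g(X_{\ell+1})=\Delta\bigl(f(X_\ell)-g(X_\ell)\bigr).
$$

This is equivalent to

$$
Y_\ell=\Gamma_\ell-\mathbb E_\ell\Gamma_{\ell+1}.\tag{7}
$$

Also $\|\Gamma_\ell\|_4\le\|g\|_4$.

Split the sum in (4) as $\sum M_\ell(z_\ell-1)Y_\ell+\sum M_\ell Y_\ell$. For the first part, apply Lemma 2.6 with step one, $a_\ell=|z_\ell-1|$ and $B_\ell=|Y_\ell|$. By (6) its contribution is at most $C\delta^{-1/2}\|f\|_4$, which is within the claimed bound.

For the second part, cut time into blocks of length $L$ starting at the times $s\in\mathcal T$. Define $a_s\ge0$ by

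$$
a_s^2=2\Bigl(1-\frac{\mathbb E_sM_{s+L}}{M_s}\Bigr)
$$

when $M_s>0$, and put $a_s=0$ otherwise. Telescoping gives $\mathbb E^v\sum_{s\in\mathcal T}M_sa_s^2=2\,\mathbb E^vM_1\le4$.

Both $M$ and $M^2$ are supermartingales. Hence, for $s\le j\le s+L$,

$$
\mathbb E_s(M_j-M_s)^2\le2M_s^2-2M_s\,\mathbb E_sM_j\le M_s^2a_s^2 .\tag{8}
$$

By (7), $\mathbb E_s\sum_{j=s}^{s+L-1}Y_j=\Gamma_s-\mathbb E_s\Gamma_{s+L}$. It follows that

$$
\begin{aligned}
\mathbb E_s\sum_{j=s}^{s+L-1}M_jY_j
={}&M_s\Gamma_s-\mathbb E_s[M_{s+L}\Gamma_{s+L}]\\
&+\mathbb E_s[(M_{s+L}-M_s)\Gamma_{s+L}]+\sum_{j=s}^{s+L-1}\mathbb E_s[(M_j-M_s)Y_j].
\end{aligned}
$$

By (8) and Cauchy–Schwarz, the second line has absolute value at most $M_sa_sB_s$, where

$$
B_s=(\mathbb E_s\Gamma_{s+L}^2)^{1/2}+\sum_{j=s}^{s+L-1}(\mathbb E_sY_j^2)^{1/2}.
$$

Conditional Jensen gives $\|B_s\|_4\le\|g\|_4+L\|f\|_4$. The first line telescopes when we take expectations and sum over $s$. Therefore

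$$
\Bigl|\mathbb E^v\sum_{\ell\ge1}M_\ell Y_\ell\Bigr|
\le2\,\mathbb E^v|\Gamma_1|+\mathbb E^v\sum_{s\in\mathcal T}M_sa_sB_s .
$$

The first term has $L^4$ norm at most $2\|g\|_4$. Lemma 2.6 bounds the second. ∎

**Lemma 2.8 (Short cycles).** *For every $g$, we have $\|\Psi\Pi_rg\|_4\le C\sqrt{rd^r/\delta}\,\|g\|_4$.*

*Proof.* Suppose $\ell\ge1$ and $X_\ell\in V_r$. At least one of the two directions around a short cycle through $X_\ell$ is available to the walk. So with conditional probability at least $d^{-r}$, the walk returns to $X_\ell$ within $r$ steps, and then $M_{\ell+r}=0$. Cauchy–Schwarz gives

$$
\mathbb E_\ell M_{\ell+r}\le(1-d^{-r})^{1/2}M_\ell\le(1-d^{-r}/2)M_\ell .
$$

At all other times $\mathbb E_\ell M_{\ell+r}\le M_\ell$. Thus

$$
\mathbb E^v\sum_{\ell\ge1}M_\ell\mathbf 1[X_\ell\in V_r]\le2d^r\sum_{\ell\ge1}\mathbb E^v[M_\ell-M_{\ell+r}]\le4rd^r .
$$

Now use (4), the bound $z_\ell\le2$, and Lemma 2.6 with $L=1$, $a_\ell=\mathbf 1[X_\ell\in V_r]$ and $B_\ell=|g(X_\ell)|$. ∎

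*Proof of Theorem 2.5.* By (4) and (6), $\|\Psi f\|_\infty\le C\delta^{-1}\|f\|_\infty$. This proves part 1.

For the other parts, let $P$ be $Q$ or $Q+\Pi_r$ respectively. There are numbers $w_v\ge0$ such that

$$
g'^{\top}Pg=\frac1\Delta\sum_{uv\in E}(g'_u+g'_v)(g_u+g_v)+\sum_vw_v\,g'_vg_v .\tag{9}
$$

Explicitly, $w_v=2(\Delta-\deg v)/\Delta$, with $\mathbf 1[v\in V_r]$ added in the second case.

Cauchy–Schwarz applied to $\int_{-q}^p|t|\,dt$ gives the Stroock–Varopoulos inequality

$$
(p^3+q^3)(p+q)\ge\tfrac34\,(p|p|+q|q|)^2 .
$$

With powers taken coordinatewise, (9) now yields

$$
(g^3)^\top Pg\ge\tfrac34\,(g|g|)^\top P(g|g|)\ge\tfrac34\,\varepsilon\sum_vg_v^4 .
$$

By Hölder's inequality, $\|g\|_4\le\frac4{3\varepsilon}\|Pg\|_4$.

The matrix $P$ is invertible, so every $f$ equals $Pg$ for some $g$. For part 2, apply Lemma 2.7 with $L=\lceil1/\varepsilon\rceil$. For part 3, add Lemma 2.7 with $L=1$ to Lemma 2.8. In each case we obtain the stated bound for the $L^4$ operator norm of $\Psi$, and hence for $\lambda_{\max}(\Psi)$. ∎

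### 2.4 Crossing the threshold

The first lemma is the trickle-down inequality of [13, 18], started from a positive field instead of the zero field. We include a direct proof.

**Lemma 2.9 (Raising the activities).** *Suppose $\Sigma\preceq\eta_0D$ under every pinning. Multiply all activities by $e^s$, where $0\le s<1/\eta_0$. Then $\Sigma\preceq(\eta_0^{-1}-s)^{-1}D$ under every pinning.*

*Proof.* Under each pinning, restrict to the unpinned coordinates with $m_v>0$. This set does not depend on $s$. Take $\eta_1>\eta_0$ and put $\eta(s)=(\eta_1^{-1}-s)^{-1}$, so that $\eta'=\eta^2$.

The finitely many matrices $\eta(s)D-\Sigma$, one for each pinning, are positive definite at $s=0$. Suppose one of them first becomes singular at a time $s<1/\eta_1$. At that time there is $f\ne0$ with $\Sigma f=\eta Df$. Put

$$
F=\sum_vf_v\sigma_v,\qquad N=\sum_vf_v^2\sigma_v .
$$

Then $\operatorname{Var}F=\eta\,\mathbb EN$ and $\mathbb EN>0$.

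Differentiating an expectation in $s$ takes its covariance with $\sum_u\sigma_u$. Let the superscript $(u)$ denote further conditioning on $\sigma_u=1$. Then

$$
\partial_s\mathbb EN=\sum_um_u\bigl(\mathbb E^{(u)}N-\mathbb EN\bigr),
$$

$$
\partial_s\operatorname{Var}F=\sum_um_u\bigl(\operatorname{Var}^{(u)}F-\operatorname{Var}F\bigr)+\sum_u\frac{(\Sigma f)_u^2}{m_u}.
$$

The last sum equals $\eta^2\,\mathbb EN$. All the matrices are still positive semidefinite at time $s$, so $\operatorname{Var}^{(u)}F\le\eta\,(\mathbb E^{(u)}N-f_u^2)$. Consequently

$$
\partial_s\bigl(\eta\,\mathbb EN-\operatorname{Var}F\bigr)\ge(\eta'+\eta-\eta^2)\,\mathbb EN=\eta\,\mathbb EN>0 .
$$

This is impossible, since the function being differentiated is positive before time $s$ and vanishes at $s$. Let $\eta_1\downarrow\eta_0$. ∎

At a critical point with $\kappa=0$, changing $\lambda$ does not cross the threshold. There we change the interaction, using the Gaussian decomposition of Bauerschmidt and Bodineau [19]. Let $\mu_{J,\theta}$ be the measure on $\zeta\in\{\pm1\}^V$ proportional to $\exp(-J\sum_{uv\in E}\zeta_u\zeta_v+\theta\cdot\zeta)$.

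**Lemma 2.10 (Raising the interaction).** *Fix a pinning. Suppose $\operatorname{Cov}(\zeta)\preceq\eta I$ under $\mu_{J,\theta}$ for all $\theta\in\mathbb R^V$. If $0\le t\le1/(4\Delta\eta)$, then $\operatorname{Cov}(\zeta)\preceq2\eta I$ under $\mu_{J+t,\theta}$ for all $\theta$.*

*Proof.* Let $S=(t(\Delta I-A_G))^{1/2}$, so that $S^2\preceq I/(2\eta)$. Since $|\zeta|^2$ is constant, $\mu_{J+t,\theta}$ is a mixture of the measures $\mu_{J,\theta+Sw}$. The mixing density of $w\in\mathbb R^V$ is proportional to $e^{-|w|^2/2}Z_J(\theta+Sw)$, where $Z_J$ is the partition function under the pinning.

The negative logarithm of this density has Hessian $I-S\operatorname{Cov}(\zeta)S\succeq I/2$. For a unit vector $f$, the conditional mean of $f\cdot\zeta$ given $w$ has gradient $S\operatorname{Cov}(\zeta)f$, whose squared length is at most $\eta/2$. By the Brascamp–Lieb inequality, this conditional mean has variance at most $\eta$. The conditional variance of $f\cdot\zeta$ is also at most $\eta$. The law of total variance finishes the proof. ∎

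## 3 The hard-core model

To keep the constants free of $\Delta$, we use the entropy transfer of [1] in place of Proposition 2.1. Let $K(\lambda)$ be the maximum of $1$ and the hard-core ATE constants at fugacity $\lambda$ over all induced subgraphs of $G$.

**Proposition 3.1 (ATE transfer [1, Theorem 2.5, Lemma 3.1 and Theorem 3.3]).** *We have $K(\lambda)\le2$ for $\lambda\le1/(2\Delta)$. Let $\eta\ge1$ and $\rho>0$. Suppose $\Sigma\preceq\eta D$ under every pinning whenever all activities are at most $e^\rho\lambda$. Then, for $0<\lambda'<\lambda$,*

$$
K(\lambda)\le K(\lambda')\,(\lambda/\lambda')^{B},\qquad
B=\max\Bigl\{2\eta,\;1+\frac{\log(2(1+\lambda)^\Delta)}\rho\Bigr\}.
$$

*Proof of Theorem 1.2.* Write $\lambda_c=\lambda_c(\Delta)$. At criticality $\hat R=1/(d-1)$ and $\kappa=(d-1)/d\ge1/2$. By Lemma 2.4, for $x\in(0,1]$ the model is $(x/2)$-contracting whenever all activities are at most $\lambda_ce^{-x}$. Also

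$$
Q\succeq I+A_G/\Delta\succeq\varepsilon I .
$$

Put $x_0=c\varepsilon$ with $c\le1$. By Theorem 2.5(2) and (2), for activities at most $\lambda_ce^{-x_0}$ and every pinning,

$$
\Sigma\preceq\eta_0D,\qquad \eta_0=\frac{C_1}{\sqrt c\,\varepsilon},
$$

where $C_1\ge1$ is absolute. Choose $c=(6C_1)^{-2}$, so that $3x_0=1/(2\eta_0)$. Lemma 2.9 with $s=3x_0$ gives

$$
\Sigma\preceq2\eta_0D\quad\text{under every pinning, for all activities at most }\lambda_ce^{2x_0}.\tag{10}
$$

Now write $\lambda=\lambda_ce^{-x}$, where $x\ge-x_0$. Since $\Delta\lambda_c\le12$, the quantity $(1+\lambda)^\Delta$ is bounded by an absolute constant. We apply Proposition 3.1 in three ranges.

- If $x\ge1$ and $\lambda>1/(2\Delta)$, take $\lambda'=1/(2\Delta)$ and $\rho=1/2$. Theorem 2.5(1) gives $\eta=O(1)$. Hence $K(\lambda)=O(1)$ for all $x\ge1$.
- If $x_0\le x<1$, take $\lambda'=\lambda_ce^{-2x}$ and $\rho=x/2$. Theorem 2.5(1) gives $\eta=O(1/x)$, so $K(\lambda)\le CK(\lambda')$. Iterating $O(\log(2/x))$ times gives $K(\lambda)\le(2/x)^{C}$.
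- If $-x_0\le x<x_0$, take $\lambda'=\lambda_ce^{-x_0}$ and $\rho=x_0$. By (10), $B=O(1/\varepsilon)$. Since $\log(\lambda/\lambda')\le2x_0$, again $K(\lambda)\le CK(\lambda')$.

Thus $C_{\rm AT}\le(2/\varepsilon)^C$ for all $\lambda\le\lambda_ce^{x_0}$, and this range contains the stated one. The mixing bound follows from (1) and $\mu_{\min}\ge(\min\{1,\lambda\}/(1+\lambda))^n$. ∎

## 4 The inverse theorem

We first convert condition (c) into a spectral condition. The proof is Trevisan's rounding argument [20], with an added term for short cycles.

**Lemma 4.1 (Small eigenvalues give obstructions).** *If $G$ has no $(r,\xi)$-obstruction as a subgraph, where $\xi\in(0,1)$, then $Q+\Pi_r\succeq(\xi/6)^2I$.*

*Proof.* Put $\varepsilon=(\xi/6)^2$. Suppose that $\sum_vg_v^2=1$ and $g^\top(Q+\Pi_r)g<\varepsilon$. With $w_v$ as in (9), define

$$
\Lambda(\chi)=\frac1\Delta\sum_{uv\in E}|\chi_u+\chi_v|+\sum_vw_v|\chi_v|,
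\qquad
\chi^t_v=\operatorname{sgn}(g_v)\,\mathbf 1[g_v^2>t].
$$

We have $\int_0^\infty|\chi_u^t+\chi_v^t|\,dt\le|g_u+g_v|(|g_u|+|g_v|)$. Cauchy–Schwarz therefore gives

$$
\int_0^\infty\Lambda(\chi^t)\,dt\le\sqrt{2\varepsilon}+\varepsilon<3\sqrt\varepsilon,
\qquad
\int_0^\infty|\operatorname{supp}\chi^t|\,dt=1 .
$$

So some $\chi=\chi^t$ has nonempty support $U$ and $\Lambda(\chi)\le3\sqrt\varepsilon\,|U|$.

Let $H$ have vertex set $U$, and keep exactly the edges that join opposite signs and avoid $V_r$. Then $H$ is bipartite and has no cycle of length at most $r$.

Consider the $\Delta|U|$ ports of $U$. Each one that is not on an edge joining opposite signs contributes at least one to $\Delta\Lambda(\chi)$. Deleting the edges that meet $V_r$ removes at most $2\Delta|U\cap V_r|$ further ports. Hence

$$
2|E(H)|\ge\Delta|U|-2\Delta\Lambda(\chi)\ge(1-\xi)\Delta|U|,
$$

and $H$ is an obstruction. This is a contradiction. ∎

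*Proof of Theorem 1.1.* Clearly (b) implies (a). Proposition A.1 shows that (a) implies (c), and also proves the last sentence of the theorem. The mixing bound follows from (b) and (1). It remains to prove that (c) implies (b).

Assume (c). By Lemma 4.1 and Theorem 2.5(3), there is $K=K(\Delta,r,\xi)$ such that

$$
\lambda_{\max}(\Psi)\le K/\sqrt\delta\tag{11}
$$

for every $\delta$-contracting system, every $G\in\mathcal G$ and every pinning. We distinguish three cases according to the sign of $\kappa$ at the given critical system.

*Case $\kappa>0$.* The equation $d\,h(R)=1$ has a simple root at $\hat R$. By the implicit function theorem, every admissible $(\beta',\gamma')$ near $(\beta,\gamma)$ has a critical activity $\lambda_*'$ with slope $\kappa'\ge\kappa/2$. This activity depends continuously on $(\beta',\gamma')$ and equals $\lambda$ at $(\beta,\gamma)$.

For $x\in(0,1]$, Lemma 2.4(1), (11) and (2) give

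$$
\Sigma\preceq\eta_0D,\qquad\eta_0=K\sqrt{2/(\kappa x)},
$$

under every pinning, whenever the activities are at most $\lambda_*'e^{-x}$. Fix $x$ so small that $2x\le1/(2\eta_0)$. By Lemma 2.9, $\Sigma\preceq2\eta_0I$ for all activities at most $\lambda_*'e^{x}$. The same $x$ works for all nearby $(\beta',\gamma')$. We have therefore covered a neighborhood of $(\beta,\gamma,\lambda)$, and Proposition 2.1 gives (b).

*Case $\kappa<0$.* Here $\beta>0$, because $h$ is increasing when $\beta=0$. Exchanging the two spins replaces $(\beta,\gamma,\lambda)$ by $(\gamma,\beta,1/\lambda)$ and $\kappa$ by $-\kappa$. The previous case applies.

*Case $\kappa=0$.* Again $\beta>0$. Every system with $\beta'\gamma'=e^{-4J}$ is an Ising measure $\mu_{J,\theta}$ for some vertex-dependent $\theta$, and it has $\sup_Rh(R)=\tanh J$. Since $\log h$ is concave in $\log R$ and $\kappa=0$, the point $\hat R$ maximizes $h$. So the given system has coupling $J_c$, where $d\tanh J_c=1$.

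For small $x>0$, take the Ising system with coupling $J_c-x$ and arbitrary fields. By Lemma 2.4(2), it is $\delta$-contracting with $\delta$ of order $x$. By (11) and (2), it has $\operatorname{Cov}(\zeta)\preceq\eta I$ under every pinning, where $\eta=K'/\sqrt x$ and $K'$ does not depend on $x$.

Fix $x$ so small that $2x\le1/(4\Delta\eta)$. Lemma 2.10 bounds the covariance for all $J\in[J_c-x,J_c+x]$, all fields and all pinnings. This covers a neighborhood of $(\beta,\gamma,\lambda)$, and Proposition 2.1 again gives (b). ∎

*Proof of Corollary 1.3.* By Friedman's theorem [21], with probability $1-o_n(1)$,

$$
\lambda_{\min}(A_G)\ge-2\sqrt{\Delta-1}-o_n(1)\ge-0.95\,\Delta .
$$

Theorem 1.2 with $\varepsilon=1/20$ gives the first assertion.

If $G$ contains an $(r,\xi)$-obstruction, then the $\pm1$ vector of its bipartition has Rayleigh quotient at most $-(1-2\xi)\Delta$. So the class of graphs with $\lambda_{\min}(A_G)\ge-0.95\,\Delta$ satisfies (c) with $\xi=1/50$. Theorem 1.1 gives the second assertion. ∎

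**Remaining questions.** The constant $c$ in Theorem 1.2 is small, and we have not tried to optimize it. It would be interesting to find the exact threshold for fixed $\Delta$ and $\varepsilon$. Theorem 1.1 does not cover irregular graphs when an edge weight exceeds one. In that case a degree smaller than $\Delta$ can determine the threshold, so the obstructions may be different.

## A Obstructions rule out approximate tensorization

**Proposition A.1.** *Let the system be critical or supercritical. Suppose that, for all $r$ and $\xi$, some graph in $\mathcal G$ contains an $(r,\xi)$-obstruction. Then $C_{\rm AT}$ is unbounded on $\mathcal G$.*

The proof adapts the classical link between fast convergence and weak spatial mixing in monotone systems [22].

Consider the ball of radius $\ell$ in the $\Delta$-regular tree. Let $\omega_\ell$ be the absolute difference between the root marginals under the all-one and all-zero boundary conditions at depth $\ell$.

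**Lemma A.2 (No exponential decay on the tree).** *If $d\,h(\hat R)\ge1$, then there is no $a>0$ with $\omega_\ell=O(e^{-a\ell})$.*

*Proof.* Let $T(t)=\log\lambda-d\,y(e^t)$, extended by continuity to $[-\infty,\infty]$. This map is strictly decreasing. It fixes $\hat t=\log\hat R$, and $|T'(\hat t)|\ge1$.

Under the two boundary conditions, the children of the root have log-ratios $T^{\ell-1}(\pm\infty)$. Choose a finite $t_0\ne\hat t$ and put $t_j=T^j(t_0)$. Both $\hat t$ and $t_{\ell-1}$ lie between those two values. The root marginal is a smooth, strictly monotone function of the children's common log-ratio, with nonzero derivative. Hence

$$
\omega_\ell\ge a_0\min\{1,|t_{\ell-1}-\hat t|\}
$$

for some $a_0>0$.

No $t_j$ equals $\hat t$. If $t_j\to\hat t$, then $|t_{j+1}-\hat t|/|t_j-\hat t|\to|T'(\hat t)|\ge1$. So $|t_j-\hat t|$ cannot decay exponentially. ∎

*Proof of Proposition A.1.* Suppose that $C_{\rm AT}\le K$ on $\mathcal G$, and fix $\ell\ge1$. Choose $G\in\mathcal G$ containing an $(r,\xi)$-obstruction $H$ with $r=2\ell+1$ and $\xi=\Delta^{-\ell-2}/2$. Let $H$ have $m$ vertices and sides $U_+,U_-$.

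Call a vertex of $H$ *full* if it has degree $\Delta$ in $H$. Call it *good* if all vertices within distance $\ell$ of it in $H$ are full. At most $\xi\Delta m$ vertices are not full, so the number $k$ of good vertices is at least $m/2$. The radius-$\ell$ ball in $G$ around a good vertex lies in $H$ and is a ball of the $\Delta$-regular tree.

Let $\nu^+$ be $\mu$ conditioned on spin one at all full vertices of $U_+$ and spin zero at all full vertices of $U_-$. Define $\nu^-$ with the sides exchanged. The full vertices of each side form an independent set of $G$, so both pinnings are feasible. Marginal boundedness gives

$$
\operatorname{KL}(\nu^\pm\|\mu)\le m\log(1/b).
$$

Run Glauber dynamics with a rate-one clock at each vertex for time $t=\ell/(e^2\Delta)$. Let $\nu^\pm_t$ be the resulting laws, and put

$$
F=\sum_{v\in U_+\text{ good}}\sigma_v-\sum_{v\in U_-\text{ good}}\sigma_v .
$$

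We bound $\nu_t^+(F)-\nu_t^-(F)$ from both sides.

*Upper bound.* ATE implies the modified log-Sobolev inequality, so

$$
\operatorname{KL}(\nu_t^\pm\|\mu)\le e^{-t/K}m\log(1/b).
$$

The function $F$ depends on $k$ spins, and each changes it by at most one. ATE and Hoeffding's lemma give

$$
\operatorname{Ent}_\mu e^{sF}\le\frac{Kks^2}8\,\mu(e^{sF}).
$$

Herbst's argument then yields $\log\mu(e^{s(F-\mu(F))})\le Kks^2/8$. By the variational formula for relative entropy, every probability measure $\nu$ satisfies

$$
|\nu(F)-\mu(F)|\le\sqrt{Kk\operatorname{KL}(\nu\|\mu)/2}.
$$

Using $m\le2k$, we obtain

$$
\nu_t^+(F)-\nu_t^-(F)\le2k\sqrt{K\log(1/b)}\;e^{-t/(2K)}.\tag{12}
$$

*Lower bound.* Fix a good vertex $v$. Compare the dynamics with the dynamics on its ball in which the spins at depth $\ell$ are frozen at their initial values. Use the same clocks and the same update randomness.

The two processes can disagree at $v$ only if the clocks ring in order along some path from depth $\ell$ to $v$. By time $t$, this has probability at most

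$$
\frac{\Delta^\ell t^\ell}{\ell!}\le e^{-\ell}.
$$

The frozen dynamics is monotone for the order that favors spin one on $U_+$ and spin zero on $U_-$. Under $\nu^+$ the ball starts in the maximal configuration. At all times it therefore dominates the stationary law with that boundary condition. Under $\nu^-$ it starts in the minimal configuration and is dominated by the stationary law with the opposite boundary condition.

Each good vertex thus contributes at least $\omega_\ell-2e^{-\ell}$, and

$$
\nu_t^+(F)-\nu_t^-(F)\ge k\,(\omega_\ell-2e^{-\ell}).\tag{13}
$$

Combining (12) and (13) gives, for every $\ell\ge1$,

$$
\omega_\ell\le2e^{-\ell}+2\sqrt{K\log(1/b)}\,\exp\Bigl(-\frac{\ell}{2e^2\Delta K}\Bigr).
$$

This contradicts Lemma A.2. ∎
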